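\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Prob}{\mathsf{P}}
\newcommand{\Ex}{\mathsf{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\cork}{cork}
\DeclareMathOperator{\Supp}{Supp}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\diag}{diag}

\title[Sign flips and random sign matrices on expanders]
{Sign flips and random sign matrices\\ on expanders of bounded degree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Fix a $d$-regular bipartite graph as the support of an $n\times n$ matrix, and fill it with independent uniform signs. Suppose that the graph has spectral gap at least $\eps d$, that $d\geq C$, and that every nonempty set of rows or of columns with at most $C\log n$ neighbours has at least two unique neighbours, where $C$ depends only on $\eps$. We prove that the matrix is singular with probability at most $C(\log n)^{-1/25}$. Girth at least $\log\log n$ suffices for the last hypothesis when $d$ is large enough. Thus Koml\'os's invertibility theorem holds on deterministic supports of \emph{bounded} degree, for example on the bipartite Lubotzky--Phillips--Sarnak graphs of any sufficiently large fixed degree.

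Under the same hypotheses we show that, for every odd prime $p\leq(\log n)^{1/25}$, the corank modulo $p$ is asymptotically distributed as for a uniformly random matrix over $\F_p$. The scale $\log n$ in the hypothesis on small sets cannot be replaced by $o(\log n)$. The proof compares the matrix with its images under a few random sign flips, by condensing it onto the flipped entries.

\medskip\noindent
{\it Keywords:} Chio condensation, corank, discrete random matrices, expander graphs, pinning lemma, signed graphs
\end{abstract}

\maketitle

\section{Introduction}

Given a set $E\subseteq[n]^2$ of positions, consider the $2^{|E|}$ matrices that have an entry $\pm1$ at each position of $E$ and zeros elsewhere. How many of them are singular?

For $E=[n]^2$ the answer is known. Modulo an odd prime $p$, the corank has the same limit law as for a uniformly random matrix over $\F_p$ (see \cite{CRR,KK} for this kind of universality). That law is
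\begin{equation}\label{eq:pi}
\pi_p(k):=p^{-k^2}\,\frac{\prod_{i>k}(1-p^{-i})}{\prod_{1\leq i\leq k}(1-p^{-i})},\qquad k\geq0.
\end{equation}
Over $\Z$, Koml\'os \cite{Komlos} showed that the proportion of singular matrices tends to zero. After a series of improvements, among them \cite{KKS,BVW,Tikhomirov}, Hu, Song and Wu \cite{HSW} found it to be $(2+o(1))n^22^{-n}$.

General supports arise in Heinig's comparison \cite{Heinig} of the Chio measure with the lazy coin flip distribution. Conditioned on the support, the former is uniform on the balanced signings of the associated bipartite graph, which all have the same rank, whereas the latter is uniform on all signings. Accordingly, his formulation (Q4) of the singularity problem contains a weighted sum, over all $E$, of the number asked for above.

For sparse deterministic supports, the closest earlier result known to us is due to Cook \cite[Theorem 1.11]{Cook}. He showed that a random signing of a $d$-regular support is singular with probability $O(d^{-1/4})$, provided that $d\geq C\log^2n$ and certain expansion conditions hold. Much smaller bounds are known for dense random regular supports \cite{FJLS,LSYY}. Cokernels of matrices with prescribed entries are studied in \cite{JKLY,Rajagopal}.

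Bounded degree poses a different problem. A row then takes only $2^d$ values, so exposing a single row cannot produce a probability that tends to zero. Huang \cite{Huang}, M\'esz\'aros \cite{Meszaros} and Nguyen--Wood \cite{NW} proved invertibility for random regular graphs of fixed degree, but their proofs average over the graph. Here the graph is given, and the only randomness consists of $dn$ signs.

We identify $E$ with a bipartite graph $X$ on $n$ rows and $n$ columns, and write $\lambda(X)$ for the second largest singular value of its $\{0,1\}$-matrix. For a set $S$ of rows or of columns, $\Gamma(S)$ is its neighbourhood. A \emph{unique neighbour} of $S$ is a vertex with exactly one neighbour in $S$.

\begin{definition}[admissible supports]\label{def:adm}
A $d$-regular bipartite graph $X$ on $n+n$ vertices is \emph{$(\eps,C)$-admissible} if
\begin{enumerate}[label={\rm(X\arabic*)}]
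\item $d\geq C$ and $\lambda(X)\leq(1-\eps)d$,
\item\label{X2} every nonempty set $S$ of rows or of columns with $|\Gamma(S)|\leq C\log n$ has at least two unique neighbours.
\end{enumerate}
\end{definition}

\begin{theorem}[invertibility and universality on a fixed expander]\label{thm:main}
For every $\eps\in(0,1)$ there is a $C$ with the following property. Let $X$ be $(\eps,C)$-admissible, and let $A$ have independent uniform signs on the edges of $X$ and zeros elsewhere. Then
\begin{equation}\label{eq:main1}
\Prob[\det A=0]\leq C(\log n)^{-1/25}.
\end{equation}
Moreover, for every odd prime $p\leq(\log n)^{1/25}$,
\begin{equation}\label{eq:main2}
\sum_{k\geq0}\bigl|\Prob[A\text{ has corank $k$ over }\F_p]-\pi_p(k)\bigr|\leq C(\log n)^{-1/25}.
\end{equation}
\end{theorem}

If $d$ is large enough in terms of $\eps$, then \ref{X2} can be replaced by girth at least $\log\log n$ (Corollary \ref{cor:girth}). It does not suffice to impose \ref{X2} on sets of size $o(\log n)$ (Proposition \ref{prop:sharp}). For dense supports the rate in \eqref{eq:main1} is far weaker than the known ones. The point of the theorem is that $d$ need not grow.

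The proof follows the corank modulo $p$ while randomly chosen signs are flipped. This process is reversible, so it suffices to know which proportions of the flips raise and lower the corank. To find them, we regard $A$ as the result of $t$ random flips of an invertible matrix $B$. A block version of Chio condensation turns one more flip into the bordering of a $t\times t$ matrix by entries of $B^{-1}$. When the position of this last flip is random, an entropy argument shows that the border is close to a mixture of product measures. Expansion prevents too many of their factors from degenerating. This gives a Littlewood--Offord problem in $t$ variables, where $t$ tends to infinity although $d$ is fixed. We can therefore let $p$ tend to infinity, which yields \eqref{eq:main1}.

Several tools are borrowed. The entropy argument is the pinning lemma of Montanari \cite{Montanari} and Raghavendra--Tan \cite{RT}. Pinning has been applied to kernels of sparse matrices with random support, for example in \cite{CEGHR}; we apply it to the entries of one fixed inverse matrix. We also use a simple form of Sapozhenko's containers \cite{Sapozhenko}, and decoupling of quadratic forms as in \cite{CTV}. Local resampling is familiar from \cite{BHY}, and the approach to $\pi_p$ through rank-one steps from \cite{FG}.

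\section{Definitions}

A \emph{signing} of $X$ is a matrix with entries $\pm1$ on the edge set $E$ and zeros elsewhere. Random signings, edges, rows and columns are always uniform. Since $X$ is regular, each endpoint of a random edge is uniform in its class. We write $\Supp(v)$ for the support of a vector, $\supp(v)$ for its size, $\one_i$ for a standard basis vector, and $e(T,S)$ for the number of edges between $T$ and $S$. Logarithms are natural.

Until the end of the proof of Theorem \ref{thm:main}, we fix $\eps\in(0,1)$, put $\Lambda:=\log n$, and let $p\leq\Lambda^{0.04}$ be an odd prime. The graph $X$ is $(\eps,C)$-admissible, and $C$ and $n$ are large in terms of $\eps$. All linear algebra, including the corank $\cork$, is over $\F_p$. Implied constants and the constants $c>0$ depend only on $\eps$.

\begin{definition}[parameters]
Let $\gamma:=\eps^2/100$, and let $r$ be the least integer with $3^{1-r}\leq\gamma$. Put
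\[
\delta:=\frac{\gamma}{r+1},\quad \eta:=\frac{\delta}{p^2},\quad
m:=\lfloor\Lambda^{0.15}\rfloor,\quad \tau:=\lfloor\Lambda^{0.2}\rfloor,\quad K:=\lfloor\Lambda^{0.9}\rfloor.
\]
A quantity is \emph{negligible} if it is $O(\exp(-c\Lambda^{0.05}))$.
\end{definition}

\begin{definition}[thin vectors]
A vector $v\in\F_p^n$ is \emph{thin} if
\[
0<\supp(v)\leq(1-\gamma)(1-1/p)n.
\]
\end{definition}

A nonzero vector that is not thin has at least $0.66n$ nonzero entries.

\begin{definition}[flips]
For a signing $A$ and $e\in E$, let $A^e$ be obtained by negating the entry at $e$. Successive flips are written $A^{f_1\cdots f_t}$. Let $\alpha_-(A)$ and $\alpha_+(A)$ be the proportions of $e\in E$ for which $\cork(A^e)-\cork(A)$ equals $-1$ and $+1$, respectively. With $k:=\cork(A)$, put
\[
\Delta(A):=\bigl|\alpha_-(A)-(1-p^{-k})^2\bigr|+\bigl|\alpha_+(A)-p^{-2k-1}\bigr|.
\]
\end{definition}

\begin{definition}[interaction of two edges]
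Let $B=(b_e)$ be an invertible signing and $G:=B^{-1}$. For edges $e=(i,j)$ and $f=(i',j')$ put
\[
x_f(e):=G_{j,i'},\qquad y_f(e):=G_{j',i},\qquad z(e):=G_{j,i}-(2b_e)^{-1},
\]
and $W_f(e):=(x_f(e),y_f(e))\in\F_p^2$. For $\emptyset\neq P\subseteq E$, let $\nu_{P,f}$ be the law of $W_f(e)$ for uniform $e\in P$.
\end{definition}

\begin{definition}[planar and stuck measures]
A probability measure on $\F_p^2$ is \emph{planar} if every affine line has mass at most $1-\delta$. It is \emph{stuck} if some line parallel to a coordinate axis has mass greater than $1-\delta$.
\end{definition}

\section{Lemmas}

We begin with two standard estimates.

\begin{lemma}[expander mixing]\label{lem:mix}
If $T$ is a set of $an$ rows and $S$ is a set of $bn$ columns, then
\[
\frac{e(T,S)}{dn}\leq\eps ab+(1-\eps)\frac{a+b}{2}.
\]
\end{lemma}
\begin{proof}
Splitting off the constant parts of the two indicator vectors bounds the left side by $ab+(1-\eps)\sqrt{a(1-b)\cdot b(1-a)}$. The square root is at most $(a+b)/2-ab$.
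\end{proof}

\begin{lemma}[Littlewood--Offord modulo $p$]\label{lem:LO}
If $w_1,\dots,w_a\in\F_p$ are nonzero and $a\geq1$, then the sum $\pm w_1\pm\dots\pm w_a$ with random signs vanishes with probability at most $\min(\frac12,\frac1p+a^{-1/2})$.
\end{lemma}
\begin{proof}
For the first bound, expose all signs but one. For the second, Fourier inversion and H\"older's inequality bound the probability by
\[
\frac1p\sum_{|\xi|<p/2}|\cos(\pi\xi/p)|^a\leq\frac1p+2\int_0^\infty e^{-\pi^2ax^2/2}\,dx\leq\frac1p+a^{-1/2}.\qedhere
\]
\end{proof}

The next lemma is the only place where \ref{X2} and the lower bound on $d$ are used. It also applies to $A^\top$.

\begin{lemma}[no thin vector is nearly annihilated]\label{lem:thin}
Let $A$ be a random signing. Let $I$ consist of $h$ independent random rows, independent of $A$, where $0\leq h\leq\sqrt\Lambda$. With probability at least $1-n^{-1/2}$, no thin $v$ satisfies $\Supp(Av)\subseteq I$.
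\end{lemma}
\begin{proof}
Put $\kappa:=\gamma^3/8$, $\beta:=\eps\kappa/2$, $\theta:=16^{-1/\beta}$ and $p_0:=2/\theta$. Fix an integer $a$ such that $a^{-1/2}\leq\theta/2$ and $q^{-1}+a^{-1/2}\leq q^{-1+\beta/2}$ for all $3\leq q\leq p_0$. These constants depend only on $\eps$.

If there is a thin solution $v$, choose one with inclusion-minimal support $S$, and put $g:=|\Gamma(S)|$. By minimality, $S\cup\Gamma(S)$ is connected, and the submatrix of $A$ with columns $S$ and rows $\Gamma(S)\setminus I$ has rank $|S|-1$. Every unique neighbour of $S$ lies in $I$.

\smallskip
\emph{Step 1: a container for $S$.} We build a set $F\subseteq S$, starting from $F=\emptyset$. Call a row \emph{saturated} if it has at least $a$ neighbours in $F$. As long as some column of $S\setminus F$ has more than $\sqrt d$ unsaturated neighbours, add such a column to $F$. Each step increases $\sum_i\min(a,|\Gamma(i)\cap F|)$ by more than $\sqrt d$, and this sum never exceeds $ag$. Hence at the end
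\[
1\leq|F|\leq ag/\sqrt d.
\]
Let $R\subseteq\Gamma(S)$ be the set of saturated rows, and let $Q$ be the set of all columns with at most $\sqrt d$ neighbours outside $R$. Both sets are determined by $F$. We have $F\subseteq S\subseteq F\cup Q$, and counting edges gives $|Q|\leq2|R|$.

Every column of $S$ is within distance $2$ of $F$. So $F$ is connected in the graph that joins columns at distance at most $6$, whose degrees are at most $d^6$. By the usual bound on connected sets, there are at most $n(ed^6)^l$ possible sets $F$ of size $l$.

\smallskip
\emph{Step 2: the size of the container.} Put $\mu:=|F|+(1-\beta)|R|$. We claim that $|S|\leq\mu$ and that, given $F$, there are at most $p^\mu$ possible vectors $v$.

Suppose first that $|R|\leq(1-\kappa)n$. Lemma \ref{lem:mix} gives
\[
(1-d^{-1/2})|Q|\leq\eps(1-\kappa)|Q|+(1-\eps)\frac{|Q|+|R|}{2}.
\]
As $d^{-1/2}\leq\eps\kappa/2$, this yields $|Q|\leq|R|/(1+\eps\kappa)\leq(1-\beta)|R|$, and the claim follows.

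Otherwise $\mu\geq(1-2\kappa)n\geq(1-\gamma)n\geq|S|$, and it suffices to show that there are at most $p^{(1-2\kappa)n}$ thin vectors. If $\log p\leq2/\gamma$, Hoeffding's inequality bounds their number by $p^ne^{-\gamma^2n/2}\leq p^{(1-2\kappa)n}$. If $\log p>2/\gamma$, their number is at most $2^np^{(1-\gamma)n}\leq p^{(1-\gamma/2)n}$. This proves the claim.

\smallskip
\emph{Step 3: a union bound for fixed $g$ and $F$.} Condition on $I$.

If $p\leq p_0$, take the possible vectors $v$ as candidates. By Lemma \ref{lem:LO}, a candidate satisfies $\Supp(Av)\subseteq I$ with probability at most
\[
p_0^h\,p^{-(1-\beta/2)|R|}\,2^{-(g-|R|)}.
\]
There are at most $p^\mu$ candidates.

If $p>p_0$, take the possible supports $S$ as candidates. There are at most $2^{|Q|}\leq4^{|R|}$ of them. Put $\rho_i:=\theta$ for $i\in R$ and $\rho_i:=\frac12$ otherwise. Some set $J\subseteq\Gamma(S)\setminus I$ of $|S|-1$ rows determines $v$ up to a scalar. Expose these rows and apply Lemma \ref{lem:LO} to the others. The probability that $S$ is a minimal support is then at most
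\begin{align*}
\sum_J\ \prod_{i\in\Gamma(S)\setminus(I\cup J)}\rho_i
&\leq\theta^{-|S|}\prod_{i\in\Gamma(S)\setminus I}(\rho_i+\theta)\\
&\leq\theta^{-\mu-h}(2\theta)^{|R|}(3/4)^{g-|R|}.
\end{align*}

In both cases the bound for a candidate does not depend on $I$. Since $8\theta^\beta=\frac12$, in both cases the bounds sum to at most $p_0^{h+|F|}2^{-\beta g/2}$.

\smallskip
\emph{Step 4: summation.} As $d$ is large, summing over $F$ gives at most
\[
2n\,p_0^h\,(ep_0d^6)^{ag/\sqrt d}\,2^{-\beta g/2}\leq2n\,p_0^h\,2^{-\beta g/4}.
\]
If $g\leq C\log n$, then by \ref{X2} a candidate can occur only if $I$ contains two specified rows. This has probability at most $h^2/n^2$. The total probability is therefore at most
\[
2n\,p_0^h\Bigl(\frac{h^2}{n^2}\sum_{g\geq1}2^{-\beta g/4}+\sum_{g>C\log n}2^{-\beta g/4}\Bigr)\leq n^{-1+o(1)}.\qedhere
\]
\end{proof}

We include a proof of the form of the pinning lemma \cite{Montanari,RT} that we need.

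\begin{lemma}[pinning]\label{lem:pin}
Let $B$ be an invertible signing and $t\geq1$. There is a partition of $E$ into at most $p^{2K}$ classes, with $z$ constant on each class, that has the following property. For a class $P$, let $\mathrm{tv}(P,f_1,\dots,f_t)$ be the total variation distance between $\bigotimes_s\nu_{P,f_s}$ and the law of $(W_{f_s}(e))_{s\leq t}$ for uniform $e\in P$. If $f_1,\dots,f_t$ are independent random edges, then
\[
\Ex\sum_P\frac{|P|}{|E|}\,\mathrm{tv}(P,f_1,\dots,f_t)\leq t\sqrt{\frac{\log p}{K}}.
\]
\end{lemma}
\begin{proof}
Regard $z$ and the $W_f$ as random variables on the uniform probability space $E$. For independent random edges $g_1,g_2,\dots$, put
\[
h_l:=\Ex\,H(W_{g_{l+1}}\mid z,W_{g_1},\dots,W_{g_l}),
\]
where $H$ is Shannon entropy. Then $2\log p\geq h_0\geq h_1\geq\dots\geq0$. Hence $\sum_{l<K}(h_l-h_{l+t})\leq2t\log p$, and some $l<K$ satisfies $h_l-h_{l+t}\leq2t\log p/K$.

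Condition on $z,W_{g_1},\dots,W_{g_l}$. By the chain rule, the relative entropy of the joint law of the next $t$ variables with respect to the product of its marginals has mean
\[
\sum_{s=0}^{t-1}(h_l-h_{l+s})\leq\frac{2t^2\log p}{K}.
\]
Fix $g_1,\dots,g_l$ for which this bound holds, and partition $E$ by the values of $z,W_{g_1},\dots,W_{g_l}$. The inequalities of Pinsker and Jensen finish the proof.
\end{proof}

Chio condensation forms a Schur complement with respect to one entry, and it preserves the corank \cite{Heinig}. We use the same operation with a whole matrix as the pivot.

\begin{lemma}[condensation onto the flipped entries]\label{lem:cond}
Let $B$ be an invertible signing with inverse $G$. Let $f_s=(i_s,j_s)$, $s\in[t]$, be distinct edges, and let $A:=B^{f_1\cdots f_t}$. Put
\[
D_s:=-2b_{f_s},\qquad D:=\diag(D_s),\qquad M:=D^{-1}+(G_{j_s,i_{s'}})_{s,s'\in[t]},
\]
and fix a matrix $M^-$ with $MM^-M=M$.
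\begin{enumerate}[label={\rm(C\arabic*)}]
\item\label{C1} The maps $v\mapsto(D_sv_{j_s})_s$ and $u\mapsto(D_su_{i_s})_s$ are isomorphisms $\ker A\to\ker M$ and $\ker A^\top\to\ker M^\top$.
\item\label{C2} If $M^\top\zeta=\omega$, then there is a $u$ such that $A^\top u=\sum_sD_s\omega_s\one_{j_s}$, and $\zeta_s=-D_su_{i_s}$ whenever $\omega_s=0$.
\item\label{C3} Let $e$ be a further edge, $x:=(x_{f_s}(e))_s$, $y:=(y_{f_s}(e))_s$ and $z:=z(e)$. Flipping $e$ lowers the corank of $A$ if and only if
\begin{equation}\label{eq:down}
x\not\perp\ker M\quad\text{and}\quad y\not\perp\ker M^\top.
\end{equation}
It raises the corank if and only if
\begin{equation}\label{eq:up}
x\perp\ker M,\quad y\perp\ker M^\top\quad\text{and}\quad x^\top M^-y=z.
\end{equation}
\end{enumerate}
\end{lemma}
\begin{proof}
Let $U$ and $V$ have columns $\one_{i_s}$ and $\one_{j_s}$, respectively. Then $A=B+UDV^\top$ and $M=D^{-1}+V^\top GU$.

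As to \ref{C1}, substitution shows that $v\mapsto DV^\top v$ and $w\mapsto-GUw$ are mutually inverse maps between $\ker A$ and $\ker M$. The second statement follows by transposition.

As to \ref{C2}, take $u^\top:=\zeta^\top V^\top G$. Then $u^\top A=\zeta^\top MDV^\top=\omega^\top DV^\top$ and $u^\top U=\omega^\top-\zeta^\top D^{-1}$.

As to \ref{C3}, apply \ref{C1} to $f_1,\dots,f_t,e$. It shows that $A^e$ has the corank of $\left(\begin{smallmatrix}M&y\\x^\top&z\end{smallmatrix}\right)$. This bordering adds $2$ to the rank exactly when $y$ is outside the column space and $x^\top$ is outside the row space of $M$. It adds $0$ exactly when both are inside and $z=x^\top M^-y$.
\end{proof}

\section{Understanding a random flip}

If a matrix of corank $k$ is bordered by uniformly random elements of $\F_p$, its corank falls with probability $(1-p^{-k})^2$ and rises with probability $p^{-2k-1}$. We show that a random flip has asymptotically the same effect.

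\begin{theorem}[the effect of one flip]\label{thm:flip}
Under the standing assumptions of Section 2, a random signing $A$ satisfies $\Ex\,\Delta(A)=O(\Lambda^{-1/25})$.
\end{theorem}

\subsection{Flips lead to invertible matrices}

\begin{lemma}[reversibility and drift]\label{lem:drift}
Let $A$ be a random signing and, independently, let $f_1,f_2,\dots$ be independent random edges. Put $A_t:=A^{f_1\cdots f_t}$.
\begin{enumerate}[label={\rm(D\arabic*)}]
\item\label{D1} $\Ex[\alpha_+(A);\,\cork A=k]=\Ex[\alpha_-(A);\,\cork A=k+1]$ for all $k\geq0$.
\item\label{D2} $\Prob[\cork A\geq k]\leq(5/6)^k+12n^{-1/2}$ for all $k\geq0$.
\item\label{D3} The probability that $A_t$ is singular for all $\tau\leq t\leq2\tau$ is negligible.
\end{enumerate}
\end{lemma}
\begin{proof}
Statement \ref{D1} holds because $(A,e)\mapsto(A^e,e)$ is an involution.

Call $A$ \emph{spread} if neither $\ker A$ nor $\ker A^\top$ contains a thin vector. By Lemma \ref{lem:thin} this fails with probability at most $2n^{-1/2}$. Let $S$ and $T$ be the unions of the supports of the vectors in $\ker A$ and $\ker A^\top$, respectively. A flip at $(i,j)$ adds a nonzero multiple of $\one_i\one_j^\top$. It lowers the corank exactly when $i\in T$ and $j\in S$, and it can raise the corank only when $i\notin T$ and $j\notin S$. If $A$ is singular and spread, regularity therefore gives
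\begin{equation}\label{eq:drift}
\alpha_-(A)-\alpha_+(A)\geq\frac{e(T,S)-e(T^c,S^c)}{dn}=\frac{|T|+|S|-n}{n}\geq\frac15.
\end{equation}

As to \ref{D2}, put $q_k:=\Prob[\cork A\geq k]$. By \eqref{eq:drift}, and by telescoping \ref{D1},
\[
\tfrac15q_{k+1}-\tfrac{12}{5}n^{-1/2}\leq\Ex[\alpha_--\alpha_+;\,\cork A>k]=\Ex[\alpha_+;\,\cork A=k]\leq q_k-q_{k+1}.
\]
Thus $q_{k+1}\leq\frac56q_k+2n^{-1/2}$, and \ref{D2} follows.

As to \ref{D3}, each $A_t$ is uniform. Outside an event of negligible probability, $\cork A_\tau\leq\tau/10$ and $A_\tau,\dots,A_{2\tau}$ are all spread. Start the process $\cork A_t+t/5$ at time $\tau$, and stop it when $A_t$ is invertible or not spread. By \eqref{eq:drift} this is a supermartingale, with increments bounded by $6/5$. On what remains of the event in \ref{D3}, it gains at least $\tau/10$ in $\tau$ steps. By Azuma's inequality this has probability at most $e^{-c\tau}$.
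\end{proof}

\subsection{The inverse does not concentrate on lines}

Call an invertible signing $B$ \emph{typical} if, for every $P\subseteq E$ with $|P|\geq n^{-1/(8r+8)}|E|$, the measure $\nu_{P,f}$ is planar for at least $0.9\eps|E|$ edges $f$ and stuck for at most $6\gamma|E|$ edges $f$.

\begin{lemma}[nondegeneracy]\label{lem:typical}
A random signing is invertible but not typical with probability at most $3n^{-1/4}$.
\end{lemma}
\begin{proof}
Call a tuple of edges $e_l=(i_l,j_l)$, $0\leq l\leq r$, \emph{proper} for $B$ if
\begin{itemize}
\item the $i_l$ are distinct, and no thin $v$ has $\Supp(Bv)\subseteq\{i_0,\dots,i_r\}$,
\item the $j_l$ are distinct, and no thin $u$ has $\Supp(B^\top u)\subseteq\{j_0,\dots,j_r\}$.
\end{itemize}
By Lemma \ref{lem:thin} and Markov's inequality, with probability at least $1-3n^{-1/4}$ the proportion of improper tuples is at most $n^{-1/4}$. We show that an invertible $B$ with this property is typical.

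Fix a proper tuple. Attach to each row $i$ and each column $j$ the vectors
\[
u_i:=(G_{j_l,i}-G_{j_0,i})_{l\in[r]},\qquad v_j:=(G_{j,i_l}-G_{j,i_0})_{l\in[r]}
\]
in $\F_p^r$. For $0\neq w\in\F_p^r$, the vector $(w\cdot v_j)_j=G\sum_lw_l(\one_{i_l}-\one_{i_0})$ is nonzero and not thin. Let $\ell$ be a one-dimensional subspace of $\F_p^r$. Averaging the size of the support over $w\in\ell^\perp$ gives
\[
(1-1/p)\,|\{j:v_j\notin\ell\}|\geq(1-p^{1-r})(1-\gamma)(1-1/p)n.
\]
Hence $v_j\in\ell$ for at most $2\gamma n$ columns. In the same way, $u_i\in\ell$ for at most $2\gamma n$ rows.

For an edge $f=(i,j)$, consider the points $W_f(e_0),\dots,W_f(e_r)$. They lie on an axis-parallel line if and only if $u_i=0$ or $v_j=0$. This happens for at most $4\gamma|E|$ edges. They lie on some line if and only if $u_i$ and $v_j$ are linearly dependent. Let $T_\ell$ and $S_\ell$ be the sets of rows and columns whose vectors span $\ell$. Lemma \ref{lem:mix} gives
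\[
\sum_\ell e(T_\ell,S_\ell)\leq d\sum_\ell\Bigl(2\gamma\eps|T_\ell|+(1-\eps)\frac{|T_\ell|+|S_\ell|}{2}\Bigr)\leq(1-\eps+2\gamma)|E|.
\]
So the points are collinear for at most $(1-\eps+6\gamma)|E|$ edges.

Now let $|P|\geq n^{-1/(8r+8)}|E|$, and draw $e_0,\dots,e_r$ independently from $P$. The tuple is improper with probability at most $n^{-1/8}\leq\gamma$. If $\nu_{P,f}$ gives mass greater than $1-\delta$ to a line, all $r+1$ points lie on that line with probability at least $1-\gamma$. Average over $f$. The proportion of nonplanar measures is at most $1-\eps+8\gamma\leq1-0.9\eps$, and the proportion of stuck measures is at most $6\gamma$.
\end{proof}

\subsection{Borders with independent coordinates}

\begin{lemma}[equidistribution]\label{lem:equi}
In the situation of Lemma \ref{lem:cond}, let $\tau\leq t\leq2\tau$ and suppose the following.
\begin{enumerate}[label={\rm(A\arabic*)}]
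\item\label{A1} $k:=\cork A\leq\Lambda^{0.05}$, and $j_1,\dots,j_t$ are distinct.
\item\label{A2} Every $u\neq0$ with $\Supp(A^\top u)\subseteq\{j_1,\dots,j_m\}$ has $u_{i_s}\neq0$ for more than $t/2$ indices $s>m$.
\item\label{A3} For every $(u,v)\neq(0,0)$ in $\ker A^\top\times\ker A$, either $u_{i_s}=v_{j_s}=0$ for at most $\eps t/4$ indices $s$, or exactly one of $u_{i_s},v_{j_s}$ vanishes for at least $8\gamma t$ indices $s$.
\end{enumerate}
Let the pairs $(x_s,y_s)\in\F_p^2$, $s\in[t]$, be independent, with laws $\nu_s$ such that
\begin{enumerate}[label={\rm(N)}]
\item\label{N} at least $\eps m/2$ of $\nu_1,\dots,\nu_m$ are planar, at least $\eps t/2$ of $\nu_1,\dots,\nu_t$ are planar, and at most $7\gamma t$ of $\nu_1,\dots,\nu_t$ are stuck.
\end{enumerate}
Then, for every $z\in\F_p$, the events \eqref{eq:down} and \eqref{eq:up} have probabilities $(1-p^{-k})^2$ and $p^{-2k-1}$, respectively, up to a negligible error.
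\end{lemma}
\begin{proof}
Let $\chi(a):=\exp(2\pi\mathrm{i}a/p)$ and $\hat\nu_s(a,b):=\Ex\,\chi(ax_s+by_s)$. Suppose that all atoms of an $\F_p$-valued variable $Z$ have mass at most $1-\delta$. An independent copy $Z'$ then differs from $Z$ with probability at least $\delta$, so
\[
|\Ex\,\chi(Z)|^2=\Ex\cos\bigl(2\pi(Z-Z')/p\bigr)\leq1-\eta.
\]
Consequently,
\begin{equation}\label{eq:fourier}
|\hat\nu_s(a,b)|^2\leq1-\eta
\end{equation}
if $\nu_s$ is planar and $(a,b)\neq(0,0)$. The same holds if $\nu_s$ is not stuck and exactly one of $a,b$ is zero.

Consider the element of $\F_p^{2k+1}$ formed by $x^\top M^-y$, the inner products of $x$ with a basis of $\ker M$, and those of $y$ with a basis of $\ker M^\top$. It suffices to show that its distance from uniform is negligible. Since $p^{2k+1}=\exp(o(\Lambda^{0.07}))$, this follows by Fourier inversion once we have
\begin{equation}\label{eq:goal}
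|\Ex\,\chi(\phi)|\leq\exp(-c\Lambda^{0.07})
\end{equation}
for every nontrivial linear combination $\phi$ of these coordinates. By \ref{C1},
\[
\phi=\xi\,x^\top M^-y+\sum_sD_s(v_{j_s}x_s+u_{i_s}y_s)
\]
with $\xi\in\F_p$, $v\in\ker A$ and $u\in\ker A^\top$ not all zero. Note that $\eta t\geq\eta m\geq c\Lambda^{0.07}$.

\smallskip
\emph{Case 1: $\xi=0$.} In the first alternative of \ref{A3}, at least $\eps t/4$ planar measures occur with a nonzero pair of coefficients. In the second, at least $\gamma t$ measures that are not stuck occur with exactly one nonzero coefficient. So \eqref{eq:fourier} gives $|\Ex\,\chi(\phi)|^2\leq(1-\eta)^{\gamma t}$.

\smallskip
\emph{Case 2: $\xi\neq0$.} Let $I$ be the set of $s\leq m$ for which $\nu_s$ is planar. Let $(\tilde x,\tilde y)$ be the difference of two independent copies of $(x,y)$. Apply the Cauchy--Schwarz inequality once to the variables indexed by $I$ and once to the others. All terms of $\phi$ that involve only one of the two groups cancel, leaving
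\[
|\Ex\,\chi(\phi)|^4\leq\Ex\,\chi\Bigl(\xi\sum_{s\in I,\,s'\notin I}\bigl(\tilde x_sM^-_{ss'}\tilde y_{s'}+\tilde x_{s'}M^-_{s's}\tilde y_s\bigr)\Bigr).
\]
Put $L_s:=\sum_{s'\notin I}M^-_{ss'}\tilde y_{s'}$. Averaging over the variables indexed by $I$ produces a product of factors $|\hat\nu_s(\xi L_s,\,\cdot\,)|^2$. By \eqref{eq:fourier},
\[
|\Ex\,\chi(\phi)|^4\leq\Ex\,(1-\eta)^{|\{s\in I\,:\,L_s\neq0\}|}.
\]

Let $w\in\F_p^t$ be an independent random vector that vanishes outside $I$. Its coordinates in $I$ are independent, each being $0$ with probability $1-\eta$ and uniform on $\F_p$ otherwise. The last expectation equals $\Ex\,\chi(\sum_{s\in I}w_sL_s)$. Averaging over $\tilde y$ first, we obtain
\begin{equation}\label{eq:psi}
|\Ex\,\chi(\phi)|^4\leq\Ex\prod_{s\notin I}\bigl|\hat\nu_s\bigl(0,(w^\top M^-)_s\bigr)\bigr|^2\leq\Ex\,(1-\eta)^{\psi(w)}.
\end{equation}
Here $\psi(w)$ counts the $s>m$ for which $\nu_s$ is not stuck and $(w^\top M^-)_s\neq0$.

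We claim that at most $p^k$ vectors $w$ supported in $I$ have $\psi(w)<t/5$. Otherwise two of them have a difference $\omega\neq0$ with $\omega\perp\ker M$. Then $\omega^\top$ lies in the row space of $M$, so $\zeta^\top:=\omega^\top M^-$ satisfies $\zeta^\top M=\omega^\top$. Let $u$ be given by \ref{C2}. Since the $j_s$ are distinct, $A^\top u$ is nonzero, and it is supported in $\{j_1,\dots,j_m\}$. By \ref{A2} and \ref{C2}, $\zeta_s\neq0$ for more than $t/2$ indices $s>m$. But there are at most $2t/5+7\gamma t<t/2$ such indices. This proves the claim.

Each value of $w$ has probability at most $(1-\eta/2)^{|I|}$. Hence \eqref{eq:psi} is at most
\[
p^k(1-\eta/2)^{\eps m/2}+(1-\eta)^{t/5},
\]
which proves \eqref{eq:goal}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:flip}}

Fix $\tau\leq t\leq2\tau$. Let the random signing $B$ and the random edges $f_s=(i_s,j_s)$, $s\in[t]$, be independent, and put $A:=B^{f_1\cdots f_t}$. Then $A$ is also uniform and independent of $(f_1,\dots,f_t)$. We use both independence properties to prove
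\begin{equation}\label{eq:onestep}
\Ex[\Delta(A);\,B\text{ invertible}]=O\bigl(t\sqrt{\log p/K}\bigr).
\end{equation}

\smallskip
\emph{Conditions \ref{A1}--\ref{A3} fail with negligible probability.} For \ref{A1} this follows from \ref{D2}, since the probability of a repeated column is at most $t^2/n$. We may thus suppose that $k\leq\Lambda^{0.05}$.

For \ref{A2}, expose $A$ and $f_1,\dots,f_m$. There are at most $p^{m+k}$ vectors $u$ to consider. By Lemma \ref{lem:thin}, none is thin with probability at least $1-n^{-1/2}$. The rows $i_s$, $s>m$, are still independent and uniform. Hoeffding's inequality bounds the remaining failure probability by $p^{m+k}e^{-ct}$, which is negligible.

For \ref{A3}, we may suppose that $A$ is spread. Fix a pair $(u,v)$, and let the zero sets of $u$ and $v$ have sizes $an$ and $bn$. Then $\min(a,b)\leq0.4$. Let $\sigma\leq\max(a,b)$ be the proportion of edges $(i,j)$ with $u_i=v_j=0$. By Lemma \ref{lem:mix}, the proportion of edges on which exactly one of the two entries vanishes is
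\[
a+b-2\sigma\geq\eps\bigl(a(1-b)+b(1-a)\bigr)\geq0.6\,\eps\sigma.
\]
So either $\sigma\leq\eps/5$, or the latter proportion is at least $12\gamma$. Hoeffding's inequality and a union bound over the pairs give the negligible failure probability $p^{2k}e^{-ct}$.

\smallskip
\emph{The border is close to a mixture of measures satisfying \ref{N}.} By Lemma \ref{lem:typical} we may restrict \eqref{eq:onestep} to typical $B$. For each such $B$, fix a partition as in Lemma \ref{lem:pin}. Call a class $P$ \emph{bad} if the measures $\nu_s:=\nu_{P,f_s}$ violate \ref{N}.

The classes of density less than $n^{-1/(8r+8)}$ have total density at most $p^{2K}n^{-1/(8r+8)}$. This is negligible, because $K\log p=o(\Lambda)$. Given $B$, each other class is bad with probability $O(e^{-cm})$, by typicality and Hoeffding's inequality. The expected total density of the bad classes is therefore negligible.

\smallskip
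\emph{Conclusion.} Suppose that $B$ is typical and that \ref{A1}--\ref{A3} hold. We compute $\alpha_\pm(A)$ class by class using \ref{C3}, which applies to all but $t$ edges. On a class $P$ the value $z$ is constant. Replacing the law of the border by $\bigotimes_s\nu_{P,f_s}$ changes probabilities by at most $\mathrm{tv}(P,f_1,\dots,f_t)$. If $P$ is not bad, Lemma \ref{lem:equi} applies. Hence, up to a negligible term,
\[
\Delta(A)\leq2\sum_P\frac{|P|}{|E|}\,\mathrm{tv}(P,f_1,\dots,f_t)+2\sum_{P\text{ bad}}\frac{|P|}{|E|}.
\]
On the exceptional events we use $\Delta\leq2$. Taking expectations and applying Lemma \ref{lem:pin} proves \eqref{eq:onestep}.

Finally, the pair $(A,B)$ has the same law as the pair $(A,A_t)$ of Lemma \ref{lem:drift}. By \ref{D3} and \eqref{eq:onestep}, up to a negligible term,
\[
\Ex\,\Delta(A)\leq\sum_{t=\tau}^{2\tau}\Ex[\Delta(A);\,A_t\text{ invertible}]
=O\bigl(\tau^2\sqrt{\log p/K}\bigr)=O\bigl(\Lambda^{-0.05}\sqrt{\log\Lambda}\bigr).
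\]
This is $O(\Lambda^{-1/25})$. \qed

\section{Connection to counting singular signings}

\subsection{From flips to the law of the corank}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Enlarging $C$ only strengthens admissibility, and $n\geq d\geq C$. So we may take $C$ and $n$ as large as we wish in terms of $\eps$.

Put $w_k:=\Prob[\cork A=k]$ and
\[
\delta_k:=\bigl|(1-p^{-k-1})^2w_{k+1}-p^{-2k-1}w_k\bigr|.
\]
By \ref{D1} we have $\sum_k\delta_k\leq\Ex\,\Delta(A)$. By \eqref{eq:pi},
\[
\frac{\pi_p(k+1)}{\pi_p(k)}=\frac{p^{-2k-1}}{(1-p^{-k-1})^2}\leq\frac34.
\]
The differences $\rho_k:=w_k-w_0\pi_p(k)/\pi_p(0)$ therefore satisfy $\rho_0=0$ and
\[
|\rho_{k+1}|\leq\tfrac34|\rho_k|+\tfrac94\delta_k.
\]
Summing gives $\sum_k|\rho_k|\leq9\,\Ex\,\Delta(A)$. Both $w$ and $\pi_p$ are probability distributions, so also $|1-w_0/\pi_p(0)|\leq9\,\Ex\,\Delta(A)$. It follows that
\[
\sum_k|w_k-\pi_p(k)|\leq18\,\Ex\,\Delta(A),
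\]
and Theorem \ref{thm:flip} proves \eqref{eq:main2}.

For \eqref{eq:main1}, choose an odd prime $p$ between $\frac12\Lambda^{1/25}$ and $\Lambda^{1/25}$. A matrix that is singular over $\Z$ is singular modulo $p$, and $1-\pi_p(0)\leq1/(p-1)$. Now apply \eqref{eq:main2}.
\end{proof}

\subsection{Explicit supports}

\begin{corollary}[expanders of large girth]\label{cor:girth}
For every $\eps\in(0,1)$ there is a $d_0$ such that the conclusions of Theorem \ref{thm:main} hold for every $d$-regular bipartite graph $X$ on $n+n$ vertices with $d\geq d_0$, $\lambda(X)\leq(1-\eps)d$ and girth at least $\log\log n$.
\end{corollary}
\begin{proof}
Let $S$ be a nonempty set of rows or of columns with at most one unique neighbour. Consider the subgraph induced by $S$ and its other neighbours. In it, the vertices of $S$ have degree at least $d-1$, and the remaining vertices have degree at least $2$.

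Let $h$ be the largest integer such that $4h$ is less than the girth. From a vertex of $S$ there are at least $(d-2)^h$ non-backtracking walks of length $2h$ in this subgraph, and they end in distinct vertices of $S$. If $d-2\geq e^5$, then
\[
|\Gamma(S)|\geq|S|\geq e^{-5}(\log n)^{5/4}.
\]
As $n\geq d_0$, this exceeds $C\log n$ when $d_0$ is large. So \ref{X2} holds.
\end{proof}

For a fixed prime $q\equiv1\pmod4$, the bipartite graphs of Lubotzky, Phillips and Sarnak \cite{LPS} have degree $q+1$, satisfy $\lambda\leq2\sqrt q$, and have girth $\Omega(\log_qn)$. The corollary applies to them, for large $n$, once $q$ exceeds an absolute constant.

The new eigenvalues of the $2$-lift defined by a signing $A$ are, up to sign, the singular values of $A$ \cite{BL}. Hence a random $2$-lift of any of these graphs has no new zero eigenvalue, with probability tending to one.

\subsection{The scale of the local condition}

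\begin{proposition}[the order $\log n$ is necessary]\label{prop:sharp}
For arbitrarily large $d$ there are $c=c(d)>0$ and a sequence of $d$-regular bipartite graphs $X$ on $n+n$ vertices, with $n\to\infty$, such that
\begin{enumerate}[label={\rm(\arabic*)}]
\item $\lambda(X)\leq d/2$,
\item every nonempty set of at most $c\log n$ rows or columns has at least two unique neighbours,
\item a random signing of $X$ is singular over $\Z$ with probability tending to one.
\end{enumerate}
\end{proposition}
\begin{proof}
Fix a large even integer $b$. There is a $c'>0$ such that, for all large $h$, some $b$-regular bipartite graph $H_h$ on $h+h$ vertices has $\lambda(H_h)\leq b/2$ and satisfies $|\Gamma(S)|\geq\frac34b|S|$ for all sets $S$ of at most $c'h$ rows or columns. Indeed, a random such graph has both properties \cite{HLW,BDH}. Each of these sets has at least $2|\Gamma(S)|-b|S|\geq b|S|/2$ unique neighbours.

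Put $d:=b^2$ and $N:=4^{dh}$. Let the $\{0,1\}$-matrix of $X$ be the Kronecker product of those of $H_N$ and $H_h$. Then $n=Nh$ and $\lambda(X)\leq d/2$. Let $S$ be a nonempty set of at most $c'h$ columns of $X$. Its projection to $H_N$ has a unique neighbour $i$, adjacent to $j$, say. The part of $S$ above $j$ has two unique neighbours $i',i''$ in $H_h$. Then $(i,i')$ and $(i,i'')$ are unique neighbours of $S$. The same argument applies to rows. As $h$ is of order $\log n$, this gives (2).

For each column $j$ of $H_N$, the $h$ columns of $X$ above $j$ contain $dh$ edges, and every row contains $0$ or $b$ of these. Since $b$ is even, the $h$ signed columns sum to zero with probability at least $2^{-dh}$. These $N$ events are independent, so one of them occurs with probability at least $1-\exp(-2^{dh})$.
\end{proof}

\section{Concluding questions}

\subsection{How small can the degree be?}
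For $d=2$ a connected support is a circuit, and exactly half of its signings are singular. Our proof needs a large degree only in Lemma \ref{lem:thin}. \emph{Is a random signing asymptotically almost surely invertible on every sequence of cubic bipartite expanders of logarithmic girth?}

\subsection{What is the true rate?}
We have not optimized the exponent $1/25$. The method is confined to powers of $\log n$, because the partition in Lemma \ref{lem:pin} may have $p^{2K}$ classes. Suppose that $d$ is fixed and that \ref{X2} holds for all sets of up to $cn$ vertices. \emph{Is the singularity probability then exponentially small in $n$?}

\subsection{Is singularity on an expander always local?}
The singular matrices of Proposition \ref{prop:sharp} have dependent sets of $O(\log n)$ columns. \emph{On an expander of large constant degree, with no hypothesis on small sets, does the probability of being singular without a dependent set of $O(\log n)$ rows or columns tend to zero?} Reduction modulo $p$ does not settle this directly, since small sets may be dependent modulo $p$ and independent over $\Z$.

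\end{document}
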